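\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\nnz}{n_{nz}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tx}{\widetilde x}
\DeclareMathOperator{\round}{round}

\title{Dissipative Matrix-Splitting Methods at a\\ Constant Number of Bit Operations per Nonzero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rounding error analyses of stationary iterations call for a word length that grows with the condition number and the accuracy.
We show that this growth can be avoided for splittings that satisfy a dissipativity condition and have a bounded number of bounded entries in each row and column.
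The condition holds, uniformly in the dimension and the condition number, for Gauss-Seidel and SSOR on positive definite matrices and for under-relaxed Jacobi, Gauss-Seidel, and SSOR on diagonally dominant matrices.
It also holds for the damped form of any splitting in which $M^{-1}$ and the powers of the iteration matrix are bounded.
For these iterations, $T$ sweeps at an average of $O(1)$ bit operations per nonzero per sweep determine the exact $T$th iterate to within any fixed power of $1/T$.
An arbitrary accuracy $2^{-p}$ costs $O(Tp^{\varepsilon}+p^{C})$ bit operations per nonzero for every $\varepsilon>0$, whereas $p$-bit arithmetic costs at least of order $Tp$.
Finally, for under-relaxed Jacobi on diagonally dominant matrices and $p\le T$, the optimal worst-case length of the words exchanged between rows is $\Theta(1+p^{3/2}/\sqrt T)$.
The methods are deterministic, and the counts cover numerical data but not indexing.
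\end{abstract}

\noindent\textbf{Key words.} Mixed precision, stationary iterations, bit complexity, noise shaping

\noindent\textbf{MSC codes.} 65F10, 65G50, 65Y04, 65Y20

\section{Introduction}

The time taken by a sweep of a stationary method is largely set by the number of bits that it moves.
So, it is natural to ask how few bits are enough.
We study this question for the system $Ax=b$ and the iteration
\begin{equation}\label{eq:iter}
 Mx_t=b-Nx_{t-1},\qquad x_0=0,
\end{equation}
where $A=M+N$ and $M$ is unit lower triangular.
After scaling by the diagonal or block diagonal, this includes Jacobi, Gauss-Seidel, and successive over-relaxation (SOR).
Symmetric SOR (SSOR) has the same form once its two half-sweeps are stacked into one vector.

Lindquist, Appelhans, Jackson, and Derlaga~\cite{lindquist} store $N$ in low precision and recover accuracy by restarting from accurate residuals.
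Their iteration usually follows the double-precision one, but it slows down badly on a matrix whose spectral gap is comparable to the unit round-off.
They leave the design of better restart strategies open.
The underlying difficulty is that $x_T$ can depend on the first $\log_2T$ bits of every matrix entry, even when few correct digits are wanted.
Ordinary arithmetic deals with this by carrying $O(p+\log T)$ bits in every operation to obtain $p$ correct bits.

We show that a typical sweep needs to touch almost none of these bits.
Consider a dissipative iteration (Definition~\ref{def:diss}) with fixed constants, and a right-hand side of norm at most one.
\begin{enumerate}
\item For any fixed $q$, the exact iterate $x_T$ can be computed to within $T^{-q}$ by $T$ sweeps that average $O(1)$ bit operations per nonzero (Theorem~\ref{thm:main}).
The schedule for reading the digits of the matrix is the same for all matrices.
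\item For any $p$ and any $\varepsilon>0$, it can be computed to within $2^{-p}$ in $O(Tp^{\varepsilon}+p^C)$ bit operations per nonzero (Theorem~\ref{thm:additive}).
So, the costs of time and precision nearly add instead of multiplying.
\item For under-relaxed Jacobi on diagonally dominant matrices, the rows need to exchange words of $\Theta(1+p^{3/2}/\sqrt T)$ bits in the worst case, when $p\le T$ and local computation is free (Theorem~\ref{thm:word}).
Thus, a constant word length delivers on the order of $T^{1/3}$ correct bits, and no more.
\end{enumerate}
None of these bounds involves the condition number of $A$.
Because they concern the iterate itself, they preserve the convergence behavior of each individual problem, including nonnormal transients.
Section~\ref{sec:standard} verifies dissipativity for the standard methods.

The idea is to arrange that every error, including the error from ignoring digits of the matrix, oscillates rapidly as a function of the iteration number.
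A dissipative iteration strongly amplifies only slowly varying inputs, so such errors stay bounded.
An average of the last few iterates then removes them.

\subsection{Related Work}

The classical forward error bounds for stationary iterations contain the product of the unit round-off and a condition number~\cite[Chap.~17]{higham}.
Iterative refinement~\cite{carson} removes the dependence of the low precision on the target accuracy.
However, the recent analysis of Yamazaki and Szyld~\cite{yamazaki} for a stationary inner solver still requires the condition number to be below the reciprocal of the unit round-off.
Anzt et al.~\cite{anzt} raise the precision of Jacobi as it converges, and Li et al.~\cite{li} skip leading digits that have stabilized.
Lin et al.~\cite{lin} use error feedback to retain the rate of gradient descent with few communicated bits, while the local arithmetic remains exact.

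Closest in aim is the compact multigrid of Pan and Reif~\cite{pan}, which obtains a constant number of bits per unknown from the spatial smoothness of the solution of a differential equation.
Bauer et al.~\cite{bauer} recently developed it into a general solver with linear storage.
We assume no grid hierarchy or spatial smoothness, and we coarsen in the iteration number instead.
Solvers of other kinds can be asymptotically faster than a stationary iteration~\cite{cohen,kelner}.
Our results concern the cost of the iteration itself.

Our main tools come from signal processing.
Feeding back rounding errors in a recursive filter is known as error spectrum shaping~\cite{thong}, and filters that operate on sigma-delta streams are well established~\cite{johns,waho}.
Daubechies and DeVore~\cite{daubechies} analyzed sigma-delta quantization of arbitrary order.
G\"unt\"urk~\cite{gunturk} obtained exponential accuracy, and Lemma~\ref{lem:nodes} is a version of his construction.
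The use of resolvent bounds to control differences of iterates is also classical~\cite{nevanlinna}.
To our knowledge, the new elements are the multipliers that apply an arbitrary real coefficient at low amortized cost inside a feedback loop, the resulting bit complexity bounds, and the sharp word length.

\section{Theoretical Analysis}

Write $M=I-L$ and $N=-U$, so that $x_t=Lx_t+Ux_{t-1}+b$ with $L$ strictly lower triangular.
Let $\nnz$ be $n$ plus the number of nonzeros of $L$ and $U$.
We work in either the maximum norm $|v|=\max_i|v_i|$ or the root-mean-square (RMS) norm $|v|=(n^{-1}\sum_iv_i^2)^{1/2}$.
Matrices carry the induced norm.

A sequence $v_1,v_2,\dots$ is identified with the series $V=\sum_{t\ge1}v_tz^t$, and terms with $t\le0$ are zero.
Let $\|V\|$ be the maximum or the RMS, respectively, of $|v_1|,\dots,|v_T|$.
The \emph{gain} of a power series $H$ is the supremum of $\|HV\|/\|V\|$ over all $T$ and $V$.
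For scalar $H$ it is at most $\|H\|_1$, the sum of the moduli of the coefficients.
Put
\[
 \nabla=1-z,\qquad R(z)=(M+zN)^{-1}.
\]
Then $\|\nabla^{-1}V\|\le T\|V\|$, and the exact iterates are $X=R\,bz/(1-z)$.

\begin{definition}\label{def:diss}
Let $r\ge1$ be an integer and $K\ge2$.
The iteration is \emph{$(r,K)$-dissipative} if $\nabla^rR$ has gain at most $K$, and each row and column of $L$ and of $U$ has at most $K$ nonzeros, each of modulus at most $K$.
It has \emph{exponent} $\alpha\in\{1,\dots,r\}$ if, in addition, $\|R(z)\|\le K|1-z|^{-\alpha}$ for $|z|<1$.
\end{definition}

The exponent $\alpha=r$ is always valid, because the gain of a series bounds its values in the unit disk.
Note that the definition places no bound on $R(1)=A^{-1}$.

We count bit operations for schoolbook fixed-point arithmetic, and we do not count indexing.
The entries of $L$, $U$, and $b$ are real numbers whose signs and binary digits are read when needed.
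In the maximum norm, all lengths below are known in advance, so the counts are sizes of Boolean circuits.
In the RMS norm, each operation is charged for the lengths that actually occur.
Since $\log^2(e+y)$ is concave for $y\ge0$, numbers with RMS at most $Y$ have integer parts of mean squared length $O(\log^2(2+Y))$.
So, an RMS bound on the operands yields the same total cost as a uniform bound.

By \emph{ordinary arithmetic} we mean rounding all coefficients and products to $\beta$ fractional bits.
The local errors then satisfy $\|F\|\le3K2^{-\beta}(1+\|\tX\|)$, where $\tX$ is the computed sequence.
We have $\tX-X=RF$, and $R$ amplifies the first $T$ terms by at most $KT^r$.
Hence, for $|b|\le1$, words of $O(p+\log KT)$ bits give $x_T$ to within $2^{-p}$.
Our first theorem removes the dependence on $T$.

\begin{theorem}\label{thm:main}
Fix positive integers $r$ and $q$.
For every $(r,K)$-dissipative iteration, every $b$ with $|b|\le1$, and every $T\ge2$, one can compute $y$ with
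\[
 |y-x_T|\le(KT)^{-q}
\]
in $T$ sweeps and $O(\nnz T\log^2K)$ bit operations in total.
The entries of the computed iterates have $O(\log K)$ bits, on average in the case of the RMS norm.
The implied constants depend only on $r$ and $q$.
\end{theorem}

The proof uses two lemmas.
The first recovers the exact iterate from any computation whose errors are high-order differences of a bounded sequence.

\begin{lemma}\label{lem:recover}
Let the iteration be $(r,K)$-dissipative with exponent $\alpha$, and let $|b|\le1$.
Let $m\ge r+2$ be an integer, let $D\ge1$, and let $\tau\ge1$ be a power of two with
\[
 \tau\le\lambda:=\bigl(T/(4K^3m)\bigr)^{1/\alpha}.
\]
Let $\sigma$ be the power of two with $1/2<\sigma KT^r\le1$.
Suppose that $\tx_t=L\tx_t+U\tx_{t-1}+\sigma b+f_t$, where
\begin{equation}\label{eq:shaped}
 \|\nabla^{-r}F\|\le\frac{1+\|\tX\|}{2K},\qquad
 \|\nabla^{-r-m}F\|\le D^m\,\frac{1+\|\tX\|}{2K}.
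\end{equation}
Then $\|\tX\|\le3$.
Furthermore, there is a polynomial $\Phi$, depending only on $m$ and $\tau$, such that $y=\sigma^{-1}(\Phi\tX)_T$ satisfies
\begin{equation}\label{eq:recover}
 |y-x_T|\le4KT^{r+1}\bigl[(18D/\tau)^m+(9\tau/\lambda)^m\bigr].
\end{equation}
It has degree less than $2m\tau$ and dyadic coefficients of $O(m\log2\tau)$ bits.
In particular, if $\lambda\ge1296D$, then the choice $36D\le\tau<72D$ gives an error of at most $8KT^{r+1}2^{-m}$.
\end{lemma}

\begin{proof}
We have $\|\sigma X\|\le1$ and $\tX-\sigma X=RF=(\nabla^rR)(\nabla^{-r}F)$.
So, $\|\tX\|\le1+(1+\|\tX\|)/2$, which gives $\|\tX\|\le3$.
The second bound in \eqref{eq:shaped} now gives
\begin{equation}\label{eq:Q}
 \tX-\sigma X=\nabla^mQ,\qquad \max_{t\le T}|Q_t|\le\sqrt T\,\|Q\|\le2\sqrt T\,D^m.
\end{equation}

Next, we show that the exact iterates vary slowly:
\begin{equation}\label{eq:smooth}
 |(\nabla^mX)_t|\le T^2(3/\lambda)^m\qquad\text{for }t-1\ge T/2.
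\end{equation}
Let $\zeta=e^{i\theta}\ne1$, $s=|\sin(\theta/2)|$, and $\eta=1/(2K^3)$.
By continuity, $\|R(\zeta)\|\le K(2s)^{-\alpha}$.
If $z=\zeta e^v$ with $0\le v\le\eta s^\alpha$, then $|z-\zeta|\le\eta(2s)^\alpha$ and $|1-z|\le3s$.
Since $\|N\|\le K^2$, we have $\|(z-\zeta)NR(\zeta)\|\le1/2$.
A Neumann series gives $\|R(z)\|\le Ks^{-\alpha}$, and therefore
\[
 \|(1-z)^{m-1}R(z)\|\le K3^{m}s^{m-1-\alpha}.
\]
The rational function $\nabla^{m-1}R$ is also bounded in the unit disk.
So, it has no pole on or inside the curve $z=\zeta\exp(\eta s^\alpha)$, on which $|dz/z|\le(1+\alpha)\,d\theta$.
The vector $(\nabla^mX)_t$ is the coefficient of $z^{t-1}$ in $\nabla^{m-1}Rb$.
Since $\eta T/2=m\lambda^\alpha$, Cauchy's formula gives
\[
 |(\nabla^mX)_t|\le(1+\alpha)K3^m\max_{s\geq 0}s^{m-1-\alpha}e^{-m(\lambda s)^\alpha}
 \le(1+\alpha)K3^m\lambda^{1+\alpha-m}.
\]
This proves \eqref{eq:smooth}, because $(1+\alpha)K\lambda^{1+\alpha}\le mK\lambda^{2\alpha}\le T^2$.

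Finally, let $S=(1+z+\dots+z^{\tau-1})/\tau$ and
\[
 \Phi=\sum_{j=m}^{2m-1}\binom{2m-1}{j}S^j(1-S)^{2m-1-j}.
\]
The same sum over $0\le j<m$ equals $1-\Phi$.
Thus, $S^m$ divides every term of $\Phi$, and $(1-S)^m$ divides every term of $1-\Phi$.
Using $\|S\|_1=1$, $\|1-S\|_1\le2$, $\|\nabla S\|_1=2/\tau$, and $\|\nabla^{-1}(1-S)\|_1\le\tau/2$, we get
\[
 \|\nabla^m\Phi\|_1\le(18/\tau)^m,\qquad\|\nabla^{-m}(1-\Phi)\|_1\le(3\tau)^m.
\]
The polynomial $\nabla^{-m}(1-\Phi)$ has degree less than $2m\tau\le T/2$.
So, \eqref{eq:recover} follows by applying \eqref{eq:Q} and \eqref{eq:smooth} to the coefficient of $z^T$ in
\[
 \sigma^{-1}\Phi\tX-X=\sigma^{-1}(\nabla^m\Phi)Q-\bigl(\nabla^{-m}(1-\Phi)\bigr)\nabla^mX.\qedhere
\]
\end{proof}

It remains to produce errors of the form \eqref{eq:shaped} cheaply.
A \emph{multiplier} for a real number $a$ is a procedure that, at each step $t$, reads an integer $w_t$ and returns an integer $y_t$.
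We want $Y-aW$ to be a $k$th difference of a small sequence.
The sign of $a$ can be applied separately, so assume $a\ge0$ and write
\[
 a=\sum_{\ell\ge0}a_\ell2^{-\beta(\ell+1)},\qquad a_\ell\in\mathbb Z,\qquad 0\le a_\ell<2^\beta\ \text{ for }\ell\ge1.
\]
Let
\[
 u(z)=\sum_{j<k}u_jz^j=\sum_{j<k}\binom{2j}{j}4^{-j}(1-z)^j
\]
be the Taylor polynomial of $z^{-1/2}$ at $1$.
Then $1-zu(z^2)=\nabla^k\chi(z)$ for a polynomial $\chi$.
Put $\Lambda=\max(1+\|u\|_1,\|\chi\|_1)$, which depends only on $k$.

Algorithm~\ref{alg:mult} is a V-cycle in the iteration number.
Level $\ell$ runs when $2^\ell$ divides $t$, and it is the only level that reads $a_\ell$.

\begin{algorithm}[t]
\caption{Step $t$ of the multiplier for $a$. Quantities that are never assigned are zero.}
\label{alg:mult}
\begin{algorithmic}[1]
\State let $2^{\ell_*}$ be the largest power of two dividing $t$, and set $w^0_t=w_t$
\For{$\ell=0,\dots,\ell_*-1$}
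\State $w^{\ell+1}_t=w^\ell_t+\sum_{j<k}u_j\,w^\ell_{t-(2j+1)2^\ell}$
\EndFor
\For{$\ell=\ell_*,\dots,0$}
\State $v=2^{-\beta}(a_\ell w^\ell_t+y^{\ell+1}_t)+\sum_{j=1}^k(-1)^j\binom kj\xi^\ell_{t-j2^\ell}$
\State $y^\ell_t=\round(v)$, \quad $\xi^\ell_t=y^\ell_t-v$
\EndFor
\State \Return $y_t=y^0_t$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mult}
If $2^\beta\ge2^{k+1}\Lambda$, then Algorithm~\ref{alg:mult} satisfies
\[
 \|\nabla^{-k}(Y-aW)\|\le1+2\Lambda2^{-\beta}\|W\|.
\]
For fixed $k$, its first $T$ steps take $O\bigl(T(\beta+\log(2+a+\|W\|))^2\bigr)$ bit operations.
\end{lemma}

\begin{proof}
Let $z_\ell=z^{2^\ell}$, and let $W^\ell_o$ be the part of $W^\ell$ at odd multiples of $2^\ell$.
The two loops say that
\begin{align*}
 W^\ell-W^{\ell+1}&=\bigl(1-z_\ell u(z_\ell^2)\bigr)W^\ell_o=(1-z_\ell)^k\chi(z_\ell)W^\ell_o,\\
 Y^\ell&=2^{-\beta}(a_\ell W^\ell+Y^{\ell+1})+(1-z_\ell)^k\Xi^\ell.
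\end{align*}
Also, $\|W^\ell\|\le\Lambda^\ell\|W\|$ and $\|\Xi^\ell\|\le1/2$.
The level-$\ell$ series vanish before time $2^\ell$, so we may unroll the second identity and substitute the first.
This gives
\[
 Y-aW=\sum_{\ell\ge0}(1-z_\ell)^k\Bigl(2^{-\beta\ell}\,\Xi^\ell-a_{>\ell}\,\chi(z_\ell)W^\ell_o\Bigr),
\]
where $a_{>\ell}=\sum_{j>\ell}a_j2^{-\beta(j+1)}\le2^{-\beta(\ell+1)}$.
Since $\|(1-z_\ell)/\nabla\|_1=2^\ell$,
\[
 \|\nabla^{-k}(Y-aW)\|\le\sum_{\ell\ge0}2^{(k-\beta)\ell}\Bigl(\tfrac12+2^{-\beta}\Lambda^{\ell+1}\|W\|\Bigr)
 \le1+2\Lambda2^{-\beta}\|W\|.
\]

All of the arithmetic is exact.
By induction, the numbers at level $\ell$ have at most $\beta+2k\ell$ fractional bits.
Unrolling the second identity from level $\ell$ gives $\|Y^\ell\|\le2(1+a)\Lambda^\ell\|W\|+2^{k+1}$.
Level $\ell$ runs $\lfloor T/2^\ell\rfloor$ times, and taking an RMS over only these times increases it by a factor of at most $2^{(\ell+1)/2}$.
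So, the cost is
\[
 \sum_{\ell\ge0}2^{-\ell}T\cdot O\bigl((\beta+\ell+\log(2+a+\|W\|))^2\bigr),
\]
which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T_0$ be a large constant depending on $r$ and $q$.
If $T\le\max(K^6,T_0)$, ordinary arithmetic with $O(\log K)$ bits suffices.
Otherwise, take $\alpha=r$, $m=4r(2q+r+3)$, $k=r+m$, and $h=2^{-\beta}$.

Assign a multiplier to each nonzero $L_{ij}$, to each nonzero $U_{ij}$, and to each $\sigma b_i$.
Their inputs at step $t$ are $\tx_{t,j}/h$, $\tx_{t-1,j}/h$, and $1/h$, respectively.
Process the rows in order, and let $\tx_{t,i}$ be $h$ times the sum of the outputs in row $i$.
Row $i$ of $F$ is then $h$ times the sum of the errors $Y-aW$ in that row.
The zero-one patterns of $L$ and $U$ have norm at most $K$.
So, for any multipliers and any $j$ and $\Gamma$,
\begin{equation}\label{eq:assemble}
\begin{gathered}
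 \|\nabla^{-j}(Y-aW)\|\le\Gamma(1+h\|W\|)\ \text{ for every multiplier}\\
 \Longrightarrow\quad\|\nabla^{-j}F\|\le3K\Gamma h\,(1+\|\tX\|).
\end{gathered}
\end{equation}
Lemma~\ref{lem:mult} provides this with $j=k$ and $\Gamma=2\Lambda$.
Furthermore, $\|\nabla^{-r}F\|\le2^m\|\nabla^{-k}F\|$.
Hence, the least $\beta$ with $2^\beta\ge12\cdot2^k\Lambda K^2$ gives \eqref{eq:shaped} with $D=1$, and $\beta=O(\log K)$.

Let $\tau$ be the largest power of two not exceeding $\sqrt\lambda$.
Since $K^3\le\sqrt T$, we have $\lambda\ge(\sqrt T/(4m))^{1/r}$.
Lemma~\ref{lem:recover} then gives
\[
 |y-x_T|\le8T^{r+2}(36/\sqrt\lambda)^m=O(T^{-2q-1}),
\]
which is at most $(KT)^{-q}$ for $T\ge T_0$.

The lemma also gives $\|\tX\|\le3$.
So, the multipliers and row sums cost $O(\nnz T\log^2K)$ in total.
Applying $\Phi$ takes $O(\sqrt T)$ operations per unknown on numbers of $O(\log T)$ bits, which is within the same bound.
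\end{proof}

A sweep reads fewer than two of the digits $a_\ell$ of each entry on average.
Which digits it reads depends only on $t$, so there are no restart decisions, global reductions, or estimates of the convergence rate.
Note that the saving is in work and data movement, but not in storage.
Each multiplier keeps $O(\log T\log KT)$ bits of state, most of which it rarely touches.

\subsection{Higher accuracy with iterative refinement}

Theorem~\ref{thm:main} reaches a polynomial accuracy.
Since it follows the exact iteration for arbitrarily many sweeps, refinement extends it to any accuracy with no condition on $A$ beyond convergence of the exact iteration.

\begin{corollary}\label{cor:ir}
In the setting of Theorem~\ref{thm:main}, let the entries of $L$, $U$, and $b$ have at most $s$ fractional bits.
Suppose that $T$ exact sweeps reduce the residual norm by a factor of at least $2^{d+1}$ for every right-hand side, where $d$ is an integer with $1\le d\le q\log_2T$.
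Then $j$ cycles of $T$ sweeps produce $y$ with $|b-Ay|\le2^{-jd}$ in
\[
 O\bigl(j\,\nnz(T+s\log T)\log^2K\bigr)
\]
bit operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $q+3$, and round the result to $O(\log KT)$ fractional bits.
This gives $y_0$ with $|y_0-x_T|\le2^{-d}/(8K^2)$.
Since $\|A\|\le3K^2$, we have $|b-Ay_0|\le2^{-d}$.
Replace $b$ by $2^d(b-Ay_0)$, computed exactly, and repeat to get $y_1,\dots,y_{j-1}$.
The right-hand sides keep $s+O(\log KT)$ fractional bits, so each residual costs $O(\nnz(s+\log KT)\log KT)$.
Finally, form $y=\sum_i2^{-id}y_i$, starting from the last term.
\end{proof}

Restarting alone does not have this property.
Under the normwise model of storage errors in~\cite{lindquist}, every fixed restart length above one can fail, even with damping.

\begin{proposition}\label{prop:restart}
Let $\epsilon_N>0$, $0\le\delta\le1/2$, and $k\ge2$.
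There are matrices $G=\delta I+(1-\delta)J$ and $\widehat G$, with $\|J\|_\infty<1$ and $\|\widehat G-G\|_\infty\le\epsilon_N\|G\|_\infty$, for which the following method diverges for some $b$: iterative refinement for $(I-G)x=b$ with exact residuals and $k$ inner sweeps, started from zero, that use $\widehat G$.
\end{proposition}

\begin{proof}
The error propagation matrix is $I-s_k(\widehat G)(I-G)$, where $s_k(v)=1+v+\dots+v^{k-1}$.
Let $Z_c$ be the cyclic shift of order $n$, and take
\[
 J=\rho Z_c\otimes I_2,\qquad \widehat G=G+\eta I_n\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Choose $0<\eta\le\epsilon_N/2$ with $\operatorname{Im}s_k(1+i\eta)\ne0$, which is possible because $s_k'(1)>0$.
For $\rho=1$, $\theta=2\pi/n$, and $g=\delta+(1-\delta)e^{i\theta}$, two of the eigenvalues are
\[
 1-s_k(g\pm i\eta)(1-g)=1+i(1-\delta)\theta\,s_k(1\pm i\eta)+O(\theta^2).
\]
One of them has real part greater than $1$ when $n$ is large.
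By continuity, this persists for some $\rho\in(1/2,1)$.
\end{proof}

\subsection{Higher accuracy without restarts}

We next compute $x_T$ itself to an arbitrary number of bits.
This needs errors whose order $k$ grows with $p$.
Feedback through $\nabla^k$ amplifies the rounding errors by $2^k$, which would bring back long words.
Following G\"unt\"urk~\cite{gunturk}, we avoid this by extrapolating from quadratically spaced times.

\begin{lemma}\label{lem:nodes}
Let $\psi_0,\dots,\psi_{k-1}$ be the Lagrange basis for the nodes $0,1,4,\dots,(k-1)^2$.
Then $\sum_j|\psi_j(-v)|\le18$ for $0\le v\le1$.
Furthermore, $H_k=1-\sum_j\psi_j(-1)z^{1+j^2}$ satisfies $\|H_k\|_1\le19$ and $\|\nabla^{-k}H_k\|_1\le k^k$.
\end{lemma}

\begin{proof}
We have $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$, so $|\psi_0(-v)|\le4$.
For $j\ge1$,
\[
 |\psi_j(-v)|\le\frac4{j^2}\prod_{\substack{1\le i<k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
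 =\frac4{j^2}\cdot\frac{2\,(k-1)!^2}{(k-1-j)!\,(k-1+j)!}\le\frac8{j^2}.
\]
Summing proves the first two bounds.

Let $t_j=1+j^2$.
Pairing the coefficients of $H_k$ with a sequence $\phi$ gives the error at $0$ of interpolating $\phi$ at the $t_j$.
This error is $(-1)^k\phi[0,t_0,\dots,t_{k-1}]\prod_jt_j$.
A divided difference on integer nodes is a convex combination of divided differences of the same order on consecutive integers.
This follows by repeatedly inserting a missing node $v$, using
\[
 (v_k-v_0)\,\phi[v_0,\dots,v_k]=(v-v_0)\,\phi[v_0,\dots,v_{k-1},v]+(v_k-v)\,\phi[v,v_1,\dots,v_k].
\]
So, $H_k$ is $\prod_jt_j/k!$ times a convex combination of the polynomials $z^t\nabla^k$.
Finally, $\prod_jt_j\le k!^2$.
\end{proof}

We also use Coppersmith's theorem that an $n\times n$ matrix can be multiplied by an $n\times n^{0.172}$ matrix with $O(n^2\log^2n)$ essential multiplications~\cite{coppersmith}.
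So, for each $\varepsilon'>0$, there are an $n_0$ and a bilinear algorithm with rational coefficients that multiplies $n_0^6\times n_0^6$ by $n_0^6\times n_0$ matrices with at most $n_0^{12+\varepsilon'}$ multiplications.
Clear its denominators and apply it recursively.
This multiplies integer matrices of sizes $\nu\times\nu$ and $\nu\times\nu^{1/6}$ in $O(\nu^{2+\varepsilon'})$ operations, on integers that are $O(\log\nu)$ bits longer than the products of the inputs.

\begin{theorem}\label{thm:additive}
Fix $r$, $K$, and $\varepsilon>0$.
For every $(r,K)$-dissipative iteration, every $b$ with $|b|\le1$, and all integers $p,T\ge2$, one can compute $x_T$ to within $2^{-p}$ in
\[
 O\bigl(\nnz(Tp^\varepsilon+p^C)\bigr)
\]
bit operations.
The exponent $C$ depends only on $r$, and the implied constant depends only on $r$, $K$, and $\varepsilon$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume $p>\log_2T$.
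By increasing $p$, we may also assume that it exceeds any given constant.
Take $\alpha=r$ and
\[
 m=\lceil(r+2)p+\log_28K\rceil,\qquad k=r+m,\qquad \nu=p^c,\qquad B=\nu^2,\qquad D=k^2B,
\]
where $c\ge13$ is an absolute integer constant chosen below.
If $\lambda<1296D$, then $T$ is bounded by a power of $p$ that depends only on $r$, and ordinary arithmetic meets the bound.
So, assume $\lambda\ge1296D$.
Since $8KT^{r+1}2^{-m}\le2^{-p}$, it suffices to build cheap multipliers that give \eqref{eq:shaped}.

Divide time into blocks of length $B$.
Define a linear map $\mathcal P$, which moves each term to the starts of later blocks, by
\[
 \mathcal Pz^s=\sum_{j<k}\psi_j(s/B-i)\,z^{(i+j^2)B}\qquad\text{for }(i-1)B\le s<iB.
\]
Let $\widehat a$ be $a$ truncated to $\beta$ fractional bits.
The multiplier returns
\[
 y_t=\round(\widehat aw_t)+\round(v_t).
\]
Here $v_t=0$ unless $B$ divides $t$, in which case $v_t$ is a dyadic number within $T^{-k}$ of $(\mathcal PE)_t$, where
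\[
 e_t=aw_t+v_t-y_t,\qquad |e_t|\le1+2^{-\beta}|w_t|.
\]
This is well defined because $(\mathcal PE)_t$ involves only earlier times.
We have
\[
 Y-aW=(V-\mathcal PE)-(I-\mathcal P)E.
\]

The coefficients of $(I-\mathcal P)z^s$ annihilate polynomials of degree less than $k$, so $\nabla^k$ divides it.
Its coefficients are supported in $[s,s+D)$, and their moduli sum to at most $19$ by Lemma~\ref{lem:nodes}.
Each of up to $k$ divisions by $\nabla$ keeps the support in this interval and multiplies that sum by at most $D$.
So, for $j\le k$, the matrix of $\nabla^{-j}(I-\mathcal P)$ has at most $D$ nonzero diagonals, with entries of modulus at most $19D^j$.
Since also $\|\nabla^{-j}(V-\mathcal PE)\|\le T^{j-k}\le1$,
\[
 \|\nabla^{-j}(Y-aW)\|\le20D^{j+1}(1+2^{-\beta}\|W\|).
\]
Assemble the multipliers as before.
By \eqref{eq:assemble} with $j=r$ and $j=k$, the least $\beta$ with $2^\beta\ge120K^2D^{r+1}$ gives \eqref{eq:shaped}.
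Note that $\beta=O(\log p)$.
Since $\|\tX\|\le3$, the values $w_t$, $v_t$, and $y_t$ have integer parts of $O(\log p)$ bits.
In the RMS norm, the same holds in mean square for the longest value used in each block, because a block depends on only $p^{O(1)}$ values.

It remains to compute the $v_t$.
The $\psi_j$ are polynomials of degree less than $k$.
So, $v_t$ can be found from $p^{O(1)}$ digits of $a$, at most $k$ earlier values of $v$, and the moments
\[
 \sum_{0\le s<B}s^jw_{t_0+s},\qquad\sum_{0\le s<B}s^jy_{t_0+s}\qquad(j<k)
\]
of at most $k$ earlier blocks, where $t_0$ is the start of the block.
To compute the moments, write $s=s_1\nu+s_0$ and arrange the block as a $\nu\times\nu$ matrix with rows indexed by $s_1$.
Multiply it by the zero-one matrix whose row $s_0$ lists the binary digits of $1,s_0,\dots,s_0^{k-1}$.
That matrix has at most $k^2\lceil\log_2\nu\rceil\le\nu^{1/6}$ columns, so the product costs $O(\nu^{2+\varepsilon'}\log^2p)$ bit operations.
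Recombining the digits gives the moments in $s_0$ of each row, and the binomial theorem gives the moments in $s$.

For large $p$, these last steps and the evaluation of $v_t$ cost $O(\nu p^{c_0})$ per block, where $c_0$ is an absolute constant that does not depend on $c$.
Choose $c\ge c_0$ and $\varepsilon'=\varepsilon/(2c)$.
Then each multiplier costs $O(p^\varepsilon)$ per step on average.
Finally, computing the fixed coefficients and applying $\Phi$ cost $p^{O(1)}$ per unknown.
\end{proof}

\subsection{The optimal word length}

We now isolate the traffic between rows, which is the gather in a sparse product or the halo exchange in a distributed code.
Row $i$ knows row $i$ of $L$, $U$, and $b$, and its private memory and computation are not counted.
In each sweep it publishes one word of $\beta\ge1$ bits, which is read by the rows that have a nonzero in column $i$.
After $T$ sweeps, it must output its component of $x_T$ to within $2^{-p}$, for every $b$ with $|b|\le1$.
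This subsection uses the maximum norm.

\begin{theorem}\label{thm:word}
Let $1\le p\le T$.
For an $(r,K)$-dissipative iteration with exponent $\alpha$, it suffices to take
\[
 \beta=O\bigl(1+p\,(p/T)^{1/\alpha}\bigr),
\]
where the constant depends only on $r$ and $K$.
Conversely, if $T$ is even, there is a strictly diagonally dominant bidiagonal matrix for which the Jacobi iteration with relaxation parameter $1/2$ forces every deterministic algorithm to use
\[
 \beta=\Omega\bigl(1+p^{3/2}/\sqrt T\bigr).
\]
\end{theorem}

The iteration in the lower bound has exponent $\alpha=2$ by Theorem~\ref{thm:standard}, so the two bounds match.

\begin{proof}
Let $m_0=\lceil p+(r+2)\log_28KT\rceil$ and $\lambda_0=(T/(8K^3m_0))^{1/\alpha}$.
Since $m_0/\lambda_0=O(1+p(p/T)^{1/\alpha})$, it is enough to achieve $O(1+m_0/\lambda_0)$ bits.
Ordinary arithmetic does so if $\lambda_0<1296$.
Otherwise, put
\[
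 D=\min(m_0,\lfloor\lambda_0/1296\rfloor),\qquad g=\lceil m_0/D\rceil,\qquad m=gD.
\]
Then $m_0\le m\le2m_0$, and so $\lambda\ge1296D$.
Write $\nabla^rH_D^g=1+\sum_{j\ge1}c_jz^j$, with $H_D$ from Lemma~\ref{lem:nodes}.
Let $h$ be the largest power of two not exceeding $19^{-g}/K$.
Row $i$ evaluates
\[
 v=(L\tx_t+U\tx_{t-1}+\sigma b)_i+\sum_{j\ge1}c_j\xi_{t-j,i},
\]
publishes the nearest multiple $\tx_{t,i}$ of $h$, and keeps $\xi_{t,i}=\tx_{t,i}-v$.
Then $F=\nabla^rH_D^g\,\Xi$ with $\|\Xi\|\le h/2$.
Hence, $\|\nabla^{-r}F\|\le19^gh/2$ and $\|\nabla^{-r-m}F\|\le D^mh/2$, which gives \eqref{eq:shaped}.
By Lemma~\ref{lem:recover}, each row recovers its output from its own words.
The words have $O(\log(1/h))=O(1+m_0/\lambda_0)$ bits.

For the lower bound, we may assume $p\ge3\log_2T$ and $pT\ge400$, since otherwise $p^{3/2}/\sqrt T=O(1)$.
Index the rows by $-T,\dots,T$, and let $(Zx)_i=x_{i-1}$ with $(Zx)_{-T}=0$.
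Take $A=(I-\rho Z)/2$, so that the iteration is $x_t=Gx_{t-1}+b$ with $G=(I+\rho Z)/2$.
Let
\[
 d=\lceil4\sqrt{T/p}\,\rceil\le5\sqrt{T/p}\le T,\qquad n_1=\lfloor T/(4d)\rfloor\ge\sqrt{pT}/40.
\]
Let $v$ have entries $v_j\in[-1,1]$ at the positions $-jd$ for $1\le j\le n_1$, and zeros elsewhere.
Put $b=Av$.
Then $|b|\le1$, $b_i=0$ for $i\ge1$, and $x_T=v-G^Tv$, where the superscript denotes a power.

For $\rho=1$, the linear map from $(v_j)$ to the entries of $-x_T$ at the positions $T/2-id$, $1\le i\le n_1$, has the symmetric matrix
\[
 C_{ij}=2^{-T}\binom{T}{T/2+(j-i)d}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^T(\theta/2)\cos((j-i)d\theta)\,d\theta.
\]
Restricting the integral for its quadratic form to $|\theta|\le\pi/d$ gives
\[
 \sum_{i,j}C_{ij}v_iv_j\ge\frac{\cos^T(\pi/2d)}{d}\sum_jv_j^2.
\]
Now $\cos s\ge2^{-s^2}$ for $0\le s\le\pi/4$, so $\cos^T(\pi/2d)\ge2^{-\pi^2p/64}>2^{-p/6}$.
Also, $d\le T\le2^{p/3}$.
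Hence, $\det C>2^{-pn_1/2}$, and by continuity this holds for the corresponding map at some $\rho<1$.

The exact values of these $n_1$ entries therefore fill a set of volume greater than $2^{n_1}2^{-pn_1/2}$.
They belong to rows $i\ge1$, whose outputs depend on $v$ only through the $T$ words published by row $0$.
Each of the $2^{\beta T}$ possible sequences of words is correct only on a cube of volume $2^{n_1}2^{-pn_1}$.
Thus, $\beta T\ge pn_1/2$, and $\beta\ge p^{3/2}/(80\sqrt T)$.
\end{proof}

Some dissipation is necessary for any saving of this kind.
For the undamped iteration $G=\rho Z$ with $\rho$ near $1$, the same choice $b=(I-G)v$, with $|v|\le1/2$, carries $T-1$ independent entries of $v$ past row $0$.
The volume argument then gives $\beta T\ge(p-2)(T-1)$.

\section{Standard Iterations}\label{sec:standard}

We now verify Definition~\ref{def:diss} for the usual methods.
The nonsymmetric cases all follow from one estimate.

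\begin{lemma}\label{lem:damp}
Let $0<\delta\le1/2$, and suppose that
\[
 R=\bigl((1-\delta z)I-(1-\delta)\mathcal G(z)\bigr)^{-1}\mathcal B(z),
\]
where $\mathcal G(0)$ is nilpotent, and $\mathcal B$ and all powers $\mathcal G^j$, $j\ge0$, have gain at most $P$.
Then $\nabla^3R$ has gain $O(P^2/\delta)$, and $\|R(z)\|\le2P^2\delta^{-1}|1-z|^{-2}$ for $|z|<1$.
\end{lemma}

\begin{proof}
Let $\omega=1-\delta$ and $\gamma=\omega/(1-\delta z)$, so that $R=\omega^{-1}\sum_{j\ge1}\gamma^j\mathcal G^{j-1}\mathcal B$.
For $|z|\le1$ we have $2\operatorname{Re}(1-z)\ge|1-z|^2$, and therefore
\[
 |1-\delta z|^2\ge\omega^2+\delta|1-z|^2.
\]
Summing the series gives $\|R(z)\|\le P^2/(|1-\delta z|-\omega)\le2P^2\delta^{-1}|1-z|^{-2}$.

The same inequality gives $|\gamma(e^{i\theta})|\le\exp(-\delta\theta^2/\pi^2)$ for $|\theta|\le\pi$.
So, every coefficient of $\gamma^j$ is $O((\delta j)^{-1/2})$.
These coefficients form a negative binomial distribution, which is unimodal, so $\|\nabla\gamma^j\|_1$ is twice the largest of them.
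Splitting $\gamma^j$ into three nearly equal powers gives $\|\nabla^3\gamma^j\|_1=O(\min(1,(\delta j)^{-3/2}))$.
The sum over $j$ is $O(1/\delta)$.
\end{proof}

\begin{theorem}\label{thm:standard}
Let the given matrices have at most $n_z$ nonzeros in each row and column, and let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] In either norm, suppose that $\|M^{-1}\|$, the entries of $M$ and $N$ in modulus, and the norms of all powers of $G=-M^{-1}N$ are at most $P$.
Then the damped iteration
\[
 x_t=\delta x_{t-1}+(1-\delta)M^{-1}(b-Nx_{t-1})
\]
is $(3,K)$-dissipative with exponent $2$, where $K=O(n_z+P^2/\delta)$.
\item[(b)] Let $A=I-J$, where $J$ has zero diagonal and $\|J\|_\infty\le1$.
Then Jacobi, SOR, and SSOR with relaxation parameter $1-\delta$ are $(3,K)$-dissipative in the maximum norm with exponent $2$, where $K=O(n_z+\delta^{-2})$.
\item[(c)] Let $A$ be symmetric positive semidefinite with unit diagonal.
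Then SOR and SSOR with relaxation parameter $0<\omega<2$, including Gauss-Seidel, are $(1,K)$-dissipative in the RMS norm, where $K=O(n_z+1/(2-\omega))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions on the entries are immediate, so we bound $R$.
For (a), multiplying the iteration by $M$ puts it in the form \eqref{eq:iter}.
Lemma~\ref{lem:damp} then applies with $\mathcal G=zG$ and $\mathcal B=M^{-1}$.

For (b), let $J_L$ and $J_U$ be the lower and upper triangular parts of $J$.
Take $\mathcal B=I$, with $\mathcal G=zJ$ for Jacobi and $\mathcal G=J_L+zJ_U$ for SOR.
Both choices of $\mathcal G$ have gain at most $1$.
For SSOR, stack the two half-sweeps, ordering the second one backward so that $L$ is strictly lower triangular.
Up to this ordering, $R^{-1}=I-\delta\Sigma-(1-\delta)\mathcal J$, where
\[
 \Sigma=\begin{pmatrix}0&zI\\I&0\end{pmatrix},\qquad
 \mathcal J=\begin{pmatrix}J_L&zJ_U\\J_L&J_U\end{pmatrix}.
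\]
Both have gain at most $1$, and $\Sigma^2=zI$.
Multiplying $R^{-1}$ by $\mathcal B=I+\delta\Sigma$ gives the form in Lemma~\ref{lem:damp}, with $\delta^2$ in place of $\delta$ and $\mathcal G=\mathcal B\mathcal J/(1+\delta)$.

For (c), the sequence $RF$ is obtained from $x=0$ by successive updates $x_i\leftarrow x_i+s$, where $s=-\omega(Ax)_i+f$ and $f$ is the next entry of $F$.
Such an update changes $\frac12x^\top Ax$ by
\[
 s(Ax)_i+\frac{s^2}2=\frac{sf}\omega-\frac{2-\omega}{2\omega}s^2.
\]
The sum of these changes over $T$ sweeps is nonnegative.
By the Cauchy-Schwarz inequality, $\sum s^2\le(2/(2-\omega))^2\sum f^2$.
Each entry of $\nabla RF$ is a sum of at most two updates, and each update occurs in at most two entries.
So, $\nabla R$ has gain at most $4/(2-\omega)$.
\end{proof}

Part (a) covers the damped form of the iterations with $\|M^{-1}N\|_\infty<1$ considered in~\cite{lindquist}, for unit triangular $M$.
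In parts (b) and (c), the constants do not depend on the conditioning of either $A$ or $M$.

The damping can be light, since $\delta$ enters Theorem~\ref{thm:main} only through $\log K$.
Indeed, suppose that $A$ is nonsingular and $\|G\|\le1$ in part (a).
The error after $T$ damped sweeps is a binomial average of the undamped errors, whose norms do not increase.
By Chernoff's bound, it is at most the error after $\lceil(1-2\delta)T\rceil$ undamped sweeps plus $e^{-\delta T/3}$ times the initial error.

\section{Conclusions}

For dissipative splittings, the condition number determines how many sweeps are needed, but it need not determine the precision of a typical sweep.
A fixed schedule, which reads each successive digit of the matrix half as often as the one before, reproduces the exact iterate to polynomial accuracy at a constant bit cost per nonzero.
Arbitrary accuracy costs an arbitrarily small power of $p$ per sweep, plus a term that is independent of $T$.
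For under-relaxed Jacobi, the word length that must pass between rows is determined up to a constant factor.

These are complexity results, and we have not run experiments.
The constants are far from optimized, and Theorem~\ref{thm:additive} relies on fast rectangular matrix multiplication.
The methods also keep extra state and do not reduce index traffic.
So, it remains to be seen whether Algorithm~\ref{alg:mult}, with a low order and a few levels in hardware formats, is faster than restarting in practice.
We also do not know whether the factor $p^\varepsilon$ can be removed, or whether the approach extends to nonlinear iterations.

\end{document}
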